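# A Blackwell Theorem for Design Sensitivity in Weighted Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Design sensitivity ranks study designs by their robustness to unmeasured confounding, but the ranking can change with the sensitivity model. We determine when it cannot. Call one design a *garbling* of another if it can be produced from it by coarsening the covariates and adding noise to the effect-standardized outcome. Consider two designs whose weights have the same distribution, and the sensitivity models that are preserved by merging strata. We prove that the first design has at least the sharp design sensitivity of the second, under all these models and at all effect sizes, if and only if the second is a garbling of the first. With additive effects, bounded residuals and a known law of covariates and treatment, the same condition is equivalent to dominance in the power of the best valid test at every sample size. Given an irrelevant continuous covariate, this last equivalence needs no assumption about merging strata. We also give exact results on augmentation, on trimming with location-scale outcomes, and on quantile estimands with additive errors.

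## 1 Introduction

An observational study is usually designed before anyone knows what kind of confounder its critics will propose. Design sensitivity (Rosenbaum, 2004) measures how much confounding a design can withstand in large samples. Huang, Soriano and Pimentel (2023) extended it to weighted estimators and found that the resulting advice depends on the sensitivity model. In their application, trimming helped greatly under the variance-based model and not under the marginal model. In their simulations, one outcome regression helped under the first model and hurt under the second. They asked how design choices act across a wider range of models, how the estimand matters, and what can be said in small samples.

Behind these questions is a more basic one: when is a design better regardless of the sensitivity model? Rosenbaum (2005) showed that reducing the heterogeneity of outcomes helps in matched pairs under his model. We show that a precise version of this principle is both sufficient and necessary.

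The paper makes three contributions. First, we characterize dominance in sharp design sensitivity over all models that are preserved by merging strata. These include the marginal, variance-based and $f$-sensitivity models. The criterion is the existence of a single coupling, as in Blackwell's (1953) comparison of experiments. The two designs must have the same distribution of weights, unless the models ignore the weights.

Second, we show that this asymptotic comparison is exact in finite samples. Assume additive effects, bounded residuals and a known law of covariates and treatment. The coupling then turns any valid test for the worse design into a valid test for the better one, with the same power.

Third, we study specific design choices. Among the bias bounds of Section 4.1, which use only the law of the augmented outcome, multiples of the standard deviation are the only ones that a correct outcome model can never worsen. For models that ignore the weights and are preserved by merging, we find the minimax trimming rule for location-scale outcomes with all moments. For the same models and additive errors, we determine when a quantile effect dominates the mean effect.

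Section 2 gives background. Section 3 states the comparison theorems, and Section 4 treats design choices. Section 5 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Set-Up, Notation, and Assumptions

Let $X$ be covariates in a Polish space, $Z$ a binary treatment, and $Y=Y(Z)$ the outcome. Assume overlap, and let $w(X)$ be the odds of treatment given $X$. The ideal weight $w^*(X,U)$ is the odds given $(X,U)$, where treatment is ignorable given $(X,U)$. The estimand is the average treatment effect on the treated (ATT).

Let $\mu$ be the law of the controls after reweighting by $w$. Under $\mu$, the covariates are distributed as they are among the treated. We write $\mathbb E$ for expectation under $\mu$ or under a coupling of such laws.

A *design* $D$ specifies the law of $(X,Z)$, the law of $Y$ given $X$ among controls, and an effect function $\tau(x)$. We require $\mathbb E|Y|<\infty$ and $\bar\tau=\mathbb E\tau(X)\in(0,\infty)$. In the *favorable situation of size* $t>0$, there is no unmeasured confounding and the conditional average effect is $t\tau(x)$. Here $Y$ is the outcome as it will be analyzed, so it may have been transformed or multiplied by a trimming indicator. The *standardized residual* is
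$$\varepsilon=\{Y-m(X)\}/\bar\tau,\qquad m(X)=\mathbb E[Y\mid X].$$

A *confounder* is a bounded positive random variable $r$, defined jointly with $(X,\varepsilon)\sim\mu$, such that $\mathbb E[r\mid X]=1$. It represents $w^*/w$, and its bound may be arbitrarily large. If the data look like the favorable situation but $r$ is present, then
$$\mathrm{ATT}=\bar\tau\,\{t-\mathbb E[r\varepsilon]\}.\tag{1}$$

Every such $r$ comes from an omitted variable. Take $U=r$, keep the given conditional law of $(r,Y(0))$ for the controls, and tilt it by $r$ for the treated. Draw $Y(1)$ from its observed law given $X$, independently of everything else.

### 2.2 Review: Sensitivity Models

Let $W$ be the function of $X$ to which a sensitivity model may refer. The default is $W=w(X)$. Models for which $W$ is constant are called *weight-free*.

The *profile* of $(X,r)$ is the distribution of $(W,\mathcal L(r\mid X))$, where $\mathcal L$ denotes a conditional law. It records how much confounding there is in each stratum and how common those strata are. It is *trivial* if $r=1$. A *sensitivity model* is any increasing family $\nu(\Gamma)$, $\Gamma\ge0$, of sets of profiles that contain the trivial ones.

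For a set $K$ of profiles, define the sharp bias bound
$$\xi_D(K)=\sup\{\mathbb E[r\varepsilon]:\ (X,r)\text{ has profile in }K\}.$$
In view of (1), the *sharp design sensitivity* is
$$\tilde\Gamma_D(t)=\sup\{\Gamma:\xi_D(\nu(\Gamma))<t\},\qquad \sup\emptyset=0.$$
This is the threshold of Huang, Soriano and Pimentel (2023, Theorem 3.2), computed with sharp bounds.

Call $(X',r)$ a *coarsening* of $(X,r)$ if $X'\perp r\mid X$ and $W$ is a function of $X'$. A set of profiles is *collapsible* if it is closed under coarsening. It is *pooled* if membership depends only on the law of $(W,r)$. Pooled sets are collapsible. A model has either property if every $\nu(\Gamma)$ does.

### 2.3 Examples

The marginal sensitivity model, $\Lambda^{-1}\le r\le\Lambda$, is pooled and weight-free (Tan, 2006; Zhao, Small and Bhattacharya, 2019). Every restriction on the joint law of $(w,w^*)$ is pooled. This includes the variance-based model (Huang and Pimentel, 2022) and moment restrictions like those of Zhang and Zhao (2022).

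The $f$-sensitivity models of Jin, Ren and Zhou (2022) bound conditional expectations $\mathbb E[f(r)\mid X]$. They are collapsible but in general not pooled. Rosenbaum's model bounds the ratio of any two values of $r$ within a stratum (see Yadlowsky et al., 2022). It is not collapsible, but the last part of Theorem 3.2 covers it.

### 2.4 From One Sensitivity Model to All

Earlier comparisons of designs and tests fix the sensitivity model. Examples include Rosenbaum (2005, 2015), Yadlowsky et al. (2022), and Heng, Chiu and Kang (2024). Dorn and Guo (2023) obtained sharp bounds for the marginal model. Crump et al. (2009) and Rotnitzky and Smucler (2020) optimize trimming and covariate choice for variance.

Our approach follows the separation arguments of Blackwell (1953) and Strassen (1965). Without covariates, the order below is the convex order, whose connection with worst-case expectations is classical (see Kusuoka, 2001). The new ingredients are the comparison of designs with different covariates and the equivalence with finite-sample power.

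## 3 Comparing Designs Across Sensitivity Models

### 3.1 Garbling and Design Sensitivity

**Definition.** $D_2$ is a *garbling* of $D_1$ if $(X_1,\varepsilon_1)\sim\mu_1$ and $(X_2,\varepsilon_2)\sim\mu_2$ can be coupled so that:

- **(G1)** $W_1=W_2$;
- **(G2)** $X_2\perp\varepsilon_1\mid X_1$;
- **(G3)** $\mathbb E[\varepsilon_2\mid X_1,\varepsilon_1]=\varepsilon_1+a(X_1)$ for some function $a$.

Condition (G2) says that $X_2$ can be generated from $X_1$ without looking at the outcome. It is the causality constraint of optimal transport (Backhoff et al., 2017). Condition (G3) says that $\varepsilon_2$ consists of $\varepsilon_1$, a part that $X_1$ could have explained, and mean-zero noise. Necessarily $\mathbb Ea(X_1)=0$.

**Theorem 3.1 (Comparison of Designs).** *Suppose $W_1$ and $W_2$ have the same law, which is automatic for weight-free models. The following are equivalent.*

*(a) $D_2$ is a garbling of $D_1$.*

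*(b) $\xi_{D_1}(K)\le\xi_{D_2}(K)$ for every collapsible $K$.*

*(c) $\tilde\Gamma_{D_1}(t)\ge\tilde\Gamma_{D_2}(t)$ for every collapsible model and every $t>0$.*

Dropping a covariate that leaves the weights unchanged is a garbling. So is using one measurement of the outcome in place of the average of several exchangeable measurements. When the supports are finite, (G1)–(G3) are linear constraints on a joint probability table. One linear program therefore settles the comparison for all collapsible models at once.

No other design can be discarded without saying more about the model.

**Corollary 3.1 (Undominated Designs).** *Let $D_0,\dots,D_J$ have the same law of $W$. If $D_0$ is not a garbling of any of the others, then under some collapsible model and at some effect size it has strictly the largest sharp design sensitivity.*

### 3.2 Power in Finite Samples

Design sensitivity is a large-sample limit, so a ranking under one model need not carry over to a given sample size. We now show that a unanimous ranking does.

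**Assumption 1 (Additive Effects and Bounded Residuals).** In both designs $W=w(X)$, and the favorable law $P_t$ of the data is given by
$$Y=m(X)+t\tau(X)Z+\bar\tau\varepsilon,\qquad \varepsilon\perp Z\mid X,\qquad \varepsilon\text{ bounded}.\tag{2}$$

**Assumption 2 (An Irrelevant Continuous Covariate).** $X_2=(X',V)$, where $V$ is uniform on $[0,1]$ and independent of $(X',Z,\varepsilon_2)$.

Tests about means require some restriction on tails (Bahadur and Savage, 1956). Fix any margin $\kappa>0$. Let $[\ell^-(x),\ell^+(x)]$ be the smallest closed interval that carries $\varepsilon$ given $X=x$, extended by $\kappa$ at each end. For an arbitrary law $Q$ of the data, define $\varepsilon$ by solving the equation in (2).

The null hypothesis $H_D(K,t)$ consists of all $Q$ such that:

- $(X,Z)$ has the law specified by the design;
- $\ell^-(X)\le\varepsilon\le\ell^+(X)$;
- some confounder for $Q$ with profile in $K$ gives $\mathrm{ATT}\le0$.

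Effects need not be additive under the null, and no smoothness is assumed.

Let $\beta_D(K,t,n,\alpha)$ be the supremum of the power at $P_t$ over randomized tests that use $n$ independent observations and have level $\alpha$ on $H_D(K,t)$. These tests may be tailored to the favorable situation. The *attainable design sensitivity* is the supremum of the $\Gamma$ for which $\beta_D(\nu(\Gamma),t,n,\alpha)\to1$.

**Theorem 3.2 (Comparison of Power).** *Suppose Assumption 1 holds and $W_1,W_2$ have the same law. The following are equivalent.*

*(a) $D_2$ is a garbling of $D_1$.*

*(b) $\beta_{D_1}(K,t,n,\alpha)\ge\beta_{D_2}(K,t,n,\alpha)$ for every collapsible $K$ and all $t>0$, $n\ge1$ and $\alpha\in(0,1)$.*

*(c) The attainable design sensitivity of $D_1$ is at least that of $D_2$ for every collapsible model and all $t$ and $\alpha$.*

*If Assumption 2 also holds, the word "collapsible" can be deleted from (b) and (c).*

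Under these assumptions there is a dichotomy. Either $D_1$ is at least as powerful at every sample size under every model, or some model and effect size make $D_2$ strictly more robust in the limit.

### 3.3 Smaller Classes of Sensitivity Models

For a bounded function $g$ with $\mathbb E[g(X)\mid W]=0$, let $D^g$ be the design with covariate $W$ and residual $\varepsilon-g(X)$. It describes an analyst who subtracts a possibly incorrect outcome model and afterwards uses the covariates only through $W$.

**Theorem 3.3 (Pooled and Marginal Models).**

*(i) Suppose $W_1,W_2$ have the same law. Then $\xi_{D_1}(K)\le\xi_{D_2}(K)$ for every pooled $K$ if and only if every $D_2^g$ is a garbling of $D_1$.*

*(ii) Suppose $W$ is constant and $\varepsilon_1$ is independent of $X_1$. Then $D_2$ is a garbling of $D_1$ if and only if, for every $\Lambda>1$, the sharp marginal sensitivity bounds for $\varepsilon_1$ and $-\varepsilon_1$ are at most those for $\varepsilon_2$ and $-\varepsilon_2$, respectively.*

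In the setting of part (ii), checking the marginal model in both directions certifies dominance under every collapsible weight-free model. The independence assumption cannot be dropped.

**Example 3.1 (Pooled Models Can Agree and Be Overruled).** Let $W$ be constant and $\bar\tau=1$. Each design has two equally likely strata, with three equally likely control outcomes in each:
$$D_1:\ (0,0,1)\text{ and }(-1,0,0),\qquad D_2:\ (-1,0,1)\text{ and }(0,0,0).$$
Every pooled model gives $\xi_{D_1}\le\xi_{D_2}$. However, the $f$-sensitivity model $\operatorname{var}(r\mid X)\le1/4$ gives $\xi_{D_1}=\sqrt2/6\approx0.236$ and $\xi_{D_2}=1/\sqrt{24}\approx0.204$.

## 4 Design Choices Across Sensitivity Models

### 4.1 Augmentation using Outcome Models

Subtracting a function of $X$ from $Y$ leaves $\varepsilon$ unchanged, so augmentation cannot affect a sharp bound. Simpler analyses replace $\mathbb E[r\mid X]=1$ by $\mathbb Er=1$. They use bounds of the form
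$$\rho(Y)=\sup\{\mathbb E[(r-1)Y]:\mathcal L(r)\in\mathcal R\},$$
where $\mathcal R$ is a nonempty set of laws with mean one and the supremum includes all couplings of $r$ with $Y$.

The population bound of Zhao, Small and Bhattacharya (2019) has this form. So does the Cauchy–Schwarz bound $c\cdot\operatorname{sd}(Y)$, provided $r$ may be negative or unbounded, which we allow in this subsection. Huang, Soriano and Pimentel (2023, Theorem 4.1) use a bound of Cauchy–Schwarz type to show when augmentation helps. The next result shows that this type is special.

**Theorem 4.1 (When a Correct Outcome Model Is Safe).** *Suppose $\rho$ is finite on finitely valued variables. Then*
$$\rho(Y-\mathbb E[Y\mid X])\le\rho(Y)\quad\text{for all binary }X\text{ and finitely valued }Y$$
*if and only if $\rho=c\cdot\operatorname{sd}$ on finitely valued variables, for some $c\ge0$. In particular, the inequality fails for some $(X,Y)$ whenever all laws in $\mathcal R$ are supported on $[0,\infty)$ and one is nondegenerate.*

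Thus, at every $\Lambda>1$, there is a study in which the correct outcome regression worsens the bound of Zhao, Small and Bhattacharya. The theorem is in the spirit of Kakutani's (1939) characterization of Euclidean norms by projections.

### 4.2 Trimming

Consider the location-scale situation
$$Y=m(X)+t\tau(X)Z+\sigma(X)\eta.$$
Assume that $X$ is nonatomic and $\sigma>0$. Assume that $\eta$ is independent of $(X,Z)$, is nondegenerate, has mean zero and has finite moments of all orders. Let the signal-to-noise ratio $s=\tau/\sigma$ be nonnegative and bounded, with $\mathbb Es>0$.

A function $h(X)\ge0$ defines the design with outcome $h(X)Y$, and indicators correspond to trimming. We allow every $h$ for which $v=h\sigma$ is bounded and $\mathbb E[vs]>0$. The sensitivity model is imposed on the whole population, so that all designs face the same confounders.

Write $\xi_h$ for the sharp bias bound. The *guaranteed efficiency* $e(h)$ is the largest $c$ such that $\xi_{h'}(K)\ge c\,\xi_h(K)$ for every competitor $h'$ and every collapsible weight-free $K$. With an effect $1/e(h)$ times as large, $h$ is at least as robust as any competitor under any such model.

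**Theorem 4.2 (Minimax Trimming).** *In this setting,*
$$e(h)=\frac{\mathbb E[vs]}{\max\{\|s\|_\infty\,\mathbb Ev,\ \|v\|_\infty\,\mathbb Es\}}.$$
*It is maximized by $h=\mathbf 1_A/\sigma$, where $A$ retains the fraction $\mathbb Es/\|s\|_\infty$ of the treated population with the largest values of $s$. The maximum is $\mathbb E[s\mid A]/\|s\|_\infty$.*

For instance, if $\sigma$ is constant and $s$ is uniform on $[0,1]$, keeping the top half guarantees efficiency $3/4$. Keeping everyone guarantees $1/2$.

If $\tau$ and $\sigma$ are both constant, as in Example 3.1 of Huang, Soriano and Pimentel (2023), keeping everyone is optimal under all these models. One could instead impose the model afresh on the trimmed population. The trimmed and untrimmed designs are then garblings of each other and have equal design sensitivity. In that example, a gain from trimming under a collapsible model must therefore come from a bound that is not sharp or from the model's dependence on the weights.

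### 4.3 Choice of Estimand

Let $Y=m(X)+\tau Z+\eta$, with a constant $\tau>0$. Assume that $\eta$ is independent of $(X,Z)$ and has mean zero and a continuous, strictly increasing distribution function $F$. Fix $p\in(0,1)$ and put $q=\tau+F^{-1}(p)$.

**Corollary 4.1 (Quantile Versus Mean).** *The effect on the $p$-quantile of $Y-m(X)$ among the treated has at least the sharp design sensitivity of the ATT, under every collapsible weight-free model, if and only if*
$$\frac{F(q)\{1-F(q)\}}{F(q)-p}\le\frac{\mathbb E[\eta\,\mathbf 1\{\eta>q\}]}{\tau}.\tag{3}$$

For symmetric errors with a continuous density $f$, the median satisfies (3) at all small effects if $2f(0)\mathbb E|\eta|>1$.

## 5 Conclusion

For designs with the same distribution of weights, garbling describes exactly the comparisons on which all collapsible sensitivity models agree. Under Assumptions 1 and 2, it also describes dominance in power under all sensitivity models as defined here, at all sample sizes.

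Two limitations remain. Theorem 3.2 treats the law of $(X,Z)$ as known, so it does not account for the cost of estimating weights. Our results also concern effects on the treated. For the overall average effect, one confounder acts on both arms, and the bias no longer has the linear form (1).

## Appendix A: Proofs

For an integrable variable $A$, put $L_A(u)=\int_{1-u}^1F_A^{-1}$ for $u\in[0,1]$. We use two published results.

**(S)** If $L_A\le L_B$, there is a coupling with $\mathbb E[B\mid A]\ge A$. Equality holds if the means agree (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 4.A).

**(M)** Let $C$ be a compact convex subset of a Hausdorff topological vector space, and let $G$ be convex. If $\Phi:C\times G\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_C\inf_G\Phi=\inf_G\max_C\Phi$ (Fan, 1953).

### A.1 Three Lemmas

**Lemma A.1 (Continuity).** *Suppose $(A_k,B_k,C_k)$ converges in law to $(A,B,C)$ on Polish spaces, and the laws of $A_k$ and of $B_k$ do not depend on $k$. Then the expectation of $f(A_k)g(B_k)c(C_k)$ converges to that of $f(A)g(B)c(C)$, for bounded Borel $f$, integrable $g$ and bounded continuous $c$.*

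*Proof.* Approximate first $g$ and then $f$ by bounded continuous functions, in $L^1$ of the fixed laws. The resulting errors are uniform in $k$. ∎

Suppose $W_1,W_2$ have the same law. Let $\mu'$ be a law of $(X_2,\varepsilon_2)$ with integrable $\varepsilon_2$ and the same $X_2$-marginal as $\mu_2$. Write $\mathcal C(\mu')$ for the couplings of $\mu_1$ and $\mu'$ that satisfy (G1) and (G2). This set contains the coupling $\gamma_0$ under which the two pairs are independent given their common $W$.

**Lemma A.2 (Separation).** *If $D_2$ is not a garbling of $D_1$, there is a confounder $r_1=1+\psi(X_1,\varepsilon_1)$ with $|\psi|\le1/2$ such that*
$$\mathbb E[r_1\varepsilon_1]>\max_{\gamma\in\mathcal C(\mu_2)}\mathbb E_\gamma[r_1\varepsilon_2]\ge0.\tag{4}$$

*Proof.* For a bounded Borel function $f(X_1,\varepsilon_1)$, put $f^\circ=f-\mathbb E[f\mid X_1]$. Conditions (G1) and (G2) are respectively equivalent to
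$$\mathbb E_\gamma[\mathbf 1_B(W_1)\mathbf 1_{B^c}(W_2)]=0,\qquad \mathbb E_\gamma[f^\circ g(X_2)]=0,\tag{5}$$
for all Borel sets $B$ and bounded Borel $f,g$. These conditions are linear in $\gamma$, and Lemma A.1 shows that they are weakly closed. The couplings of two fixed laws form a weakly compact set. Hence $\mathcal C(\mu_2)$ is convex and compact.

Define
$$T(\gamma)=\mathbb E_\gamma[\varepsilon_2\mid X_1,\varepsilon_1]-\mathbb E_\gamma[\varepsilon_2\mid X_1]\in L^1(\mu_1).$$
We have $\mathbb E[fT(\gamma)]=\mathbb E_\gamma[f^\circ\varepsilon_2]$. Therefore $T$ is affine and, by Lemma A.1, continuous into the weak topology of $L^1$. Its image is convex and weakly compact.

Condition (G3) says that $T(\gamma)=\varepsilon_1$, so $\varepsilon_1$ lies outside the image. The Hahn–Banach theorem gives a bounded $f$ with
$$\mathbb E[f^\circ\varepsilon_1]=\mathbb E[f\varepsilon_1]>\max_\gamma\mathbb E_\gamma[f^\circ\varepsilon_2].$$
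Let $\psi$ be a small positive multiple of $f^\circ$. Both residuals have mean zero, so the first inequality in (4) follows. The second follows by taking $\gamma=\gamma_0$. ∎

For a confounder $r_1$ that is a function of $(X_1,\varepsilon_1)$, let $K(r_1)$ consist of the trivial profiles and the profiles of all coarsenings of $(X_1,r_1)$.

**Lemma A.3 (Gluing).** *$K(r_1)$ is collapsible. If $r_2$ is a confounder for $\mu'$ with profile in $K(r_1)$, then $\mathbb E[r_2\varepsilon_2]=\mathbb E_\gamma[r_1\varepsilon_2]$ for some $\gamma\in\mathcal C(\mu')$.*

*Proof.* If $r_2=1$, take $\gamma_0$. Otherwise $(X_2,r_2)$ has the profile of a coarsening $(X^\dagger,r_1)$. We may generate $X^\dagger$ from $X_1$ alone. The variables
$$S^\dagger=(W_1,\mathcal L(r_1\mid X^\dagger)),\qquad S_2=(W_2,\mathcal L(r_2\mid X_2))$$
have the same law.

Using fresh randomness, draw $X_2$ from its conditional law given $S_2=S^\dagger$. Then (G1) and (G2) hold. Moreover, $\mathcal L(r_1\mid X_2)=\mathcal L(r_1\mid S^\dagger)$ is the second coordinate of $S^\dagger$, which equals $\mathcal L(r_2\mid X_2)$. Hence $(X_2,r_1)$ has the law of $(X_2,r_2)$. Draw $\varepsilon_2$ from its conditional law given this pair. This yields the required $\gamma$.

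The construction realizes any pair with a nontrivial profile in $K(r_1)$ as a coarsening of $(X_1,r_1)$. A further coarsening, generated with fresh randomness, is again a coarsening of $(X_1,r_1)$. Thus $K(r_1)$ is collapsible. ∎

### A.2 Theorem 3.1 (Comparison of Designs) and Corollary 3.1

*(a) implies (b).* Take a garbling and a confounder $r$ for $D_1$. Generate $r$ from $(X_1,\varepsilon_1)$ with fresh randomness. By (G2), $X_2\perp r\mid X_1$. Hence $\mathbb E[r\mid X_2]=1$, and by (G1), $(X_2,r)$ is a coarsening of $(X_1,r)$. By (G3),
$$\mathbb E[r\varepsilon_2]=\mathbb E[r\varepsilon_1]+\mathbb E[r\,a(X_1)]=\mathbb E[r\varepsilon_1].$$
So every bias allowed for $D_1$ is allowed for $D_2$.

*(b) implies (c).* This follows from the definition of $\tilde\Gamma$.

*(c) implies (a).* Suppose (a) fails. Take $r_1$ from Lemma A.2, and choose $t$ strictly between the first two quantities in (4). Lemma A.3 gives
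$$\xi_{D_2}(K(r_1))<t<\xi_{D_1}(K(r_1)).$$
Let $\nu(\Gamma)$ consist of the trivial profiles for $\Gamma<1$, and equal $K(r_1)$ for $\Gamma\ge1$. Then $\tilde\Gamma_{D_1}(t)=1$ and $\tilde\Gamma_{D_2}(t)=\infty$. ∎

For the corollary, apply Lemma A.2 to each pair $(D_j,D_0)$, $j\ge1$, obtaining $r_j=1+\psi_j$. Both sides of (4) scale with $\psi_j$. We can therefore shrink the $\psi_j$ until all $\mathbb E[r_j\varepsilon_j]$ equal a common $t>0$. The set $K=\bigcup_jK(r_j)$ is collapsible, and $\xi_{D_0}(K)<t\le\xi_{D_j}(K)$ for every $j\ge1$. Define $\nu$ from $K$ as above. ∎

### A.3 Theorem 3.2 (Comparison of Power)

We regard the data as $(X,Z,\varepsilon)$. For a law $Q$, write $E_Q$ for its ordinary expectation and $\mathbb E_Q$ for expectation under its reweighted control law. The ATT is nonpositive exactly when
$$t+E_Q[\varepsilon\mid Z=1]-\mathbb E_Q[r\varepsilon]\le0.\tag{6}$$
Steps 1–3 show that (a) implies (b). Clearly (b) implies (c). Step 4 shows that (c) implies (a).

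**Step 1: A kernel for all admissible outcomes.** Fix a garbling. We construct a kernel from $(x_1,y)$ to $(X_2,\varepsilon_2)$. For almost every $x_1$ and *every* $y\in[\ell_1^-(x_1),\ell_1^+(x_1)]$, it will have three properties:

1. $X_2$ has its law given $X_1=x_1$ under the garbling.
2. $\varepsilon_2$ has mean $y+a(x_1)$.
3. $\ell_2^-(X_2)\le\varepsilon_2\le\ell_2^+(X_2)$.

By (G2) and (G3), the conditional law of $(X_2,\varepsilon_2)$ given $(X_1,\varepsilon_1)=(x_1,y)$ has these properties on a Borel set of full $\mu_1$-measure. Use it on that set.

Put $b^\pm(x_1)=\mathbb E[\ell_2^\pm(X_2)\mid X_1=x_1]$. By (G3), almost surely,
$$b^-(X_1)+\kappa\le\varepsilon_1+a(X_1)\le b^+(X_1)-\kappa.$$
Consequently $b^-(x_1)\le y+a(x_1)\le b^+(x_1)$ for almost every $x_1$ and every admissible $y$. Outside the full-measure set, draw $X_2$ as in property 1 and put
$$\varepsilon_2=\ell_2^-(X_2)+\frac{y+a(x_1)-b^-(x_1)}{b^+(x_1)-b^-(x_1)}\,\{\ell_2^+(X_2)-\ell_2^-(X_2)\}.$$
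The denominator is at least $2\kappa$, and all three properties hold.

**Step 2: Transferring a test.** Apply the kernel independently to each observation from $D_1$, leaving $Z$ unchanged.

Under the favorable law, $(X_1,\varepsilon_1)$ has law $\mu_1$ among the treated. Among the controls it has law $\mu_1$ tilted by $1/W_1$. Also, $\Pr(Z=0)/\Pr(Z=1)=\mathbb E[1/W_1]$. Since $W_1=W_2$, the output has exactly the favorable law of $D_2$.

Now let the input have law $Q\in H_{D_1}(K,t)$, with confounder $r$. By property 1, $X_2\perp(Z,\varepsilon_1,r)\mid X_1$, so $(X_2,Z)$ has the correct law. Property 3 gives the range restriction.

Reweighting the controls by $W_2$ is the same as reweighting them by $W_1$. Thus $(X_2,r)$ is a coarsening of $(X_1,r)$. By property 2, replacing $\varepsilon_1$ by $\varepsilon_2$ adds $\mathbb Ea(X_1)=0$ to each expectation in (6).

If $K$ is collapsible, the output law $Q'$ therefore belongs to $H_{D_2}(K,t)$. Any level-$\alpha$ test for $D_2$, applied to the output, is then a level-$\alpha$ test for $D_1$ with the same power.

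**Step 3: Models that are not collapsible.** Assume Assumption 2. We show that a level-$\alpha$ test for $D_2$ still rejects with probability at most $\alpha$ under $Q'$. The idea is to hide $X_1$ in a continuous covariate, as in impossibility arguments of Robins and Ritov (1997) and Shah and Peters (2020).

We may run Steps 1 and 2 with $X'$ in place of $X_2$ and then append an independent uniform $V$. The odds of treatment given $(X_1,X')$ are $W_1=W_2$, a function of $X'$. Hence $X_1\perp Z\mid X'$. We can therefore represent $X_1=\chi(X',V')$, with $V'$ uniform and independent of $(X',Z)$.

For a measure-preserving map $\theta$ of $[0,1]$, define a law $Q_\theta$ as follows. Draw $(X',V,Z)$ from the design, and set $X_1=\chi(X',\theta(V))$. Then draw $\varepsilon_2$, together with $r$ for a control, from the conditional law given $(X_1,X',Z)$ obtained in Step 2.

The joint law of all variables other than $V$ is as in Step 2, so (6) and the range restriction hold. In addition, $\mathcal L(r\mid X',V)=\mathcal L(r\mid X_1)$. The profile is therefore exactly that of $(X_1,r)$, and $Q_\theta\in H_{D_2}(K,t)$ for arbitrary $K$.

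Take $\theta(v)=kv+A_{\lceil kv\rceil}\pmod 1$, with $A_1,\dots,A_k$ independent and uniform. Every realization is measure-preserving. With probability at least $1-n^2/k$, the values $V_1,\dots,V_n$ fall in different cells of the grid of width $1/k$. Given such values, the $\theta(V_i)$ are independent uniforms, independent of the $(X_i',Z_i)$.

The average of $Q_\theta^{\,n}$ over $\theta$ is thus within $n^2/k$ of $(Q')^n$ in total variation. Letting $k\to\infty$ proves the claim.

**Step 4: The converse.** Suppose (a) fails. Choose $r_1$, $K=K(r_1)$, $t$ and $\nu$ as in Section A.2. The favorable law of $D_1$ itself belongs to $H_{D_1}(K,t)$, so $\beta_{D_1}(K,t,n,\alpha)\le\alpha$ for every $n$.

We claim that the favorable law $P$ of $D_2$ is outside the weak closure of $H_{D_2}(K,t)$. Suppose instead that null laws $Q_k$ converge weakly to $P$. Lemma A.3 gives couplings $\gamma_k$ of $\mu_1$ with the reweighted control law of $Q_k$. They satisfy (G1), (G2) and
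$$t+E_{Q_k}[\varepsilon_2\mid Z=1]\le\mathbb E_{\gamma_k}[r_1\varepsilon_2].\tag{7}$$
The laws of $(X_1,\varepsilon_1)$ and $X_2$ are fixed, and $\varepsilon_2$ is uniformly bounded. A subsequence of $\gamma_k$ therefore converges weakly to some $\gamma$.

Apply Lemma A.1 under $Q_k$ to $(1-Z)W_2\,g(X_2)c(\varepsilon_2)$, for bounded continuous $g$ and $c$. This shows that the second marginal of $\gamma$ is $\mu_2$. Applying the lemma to (5) shows that $\gamma\in\mathcal C(\mu_2)$. Applying it to (7) gives $t\le\mathbb E_\gamma[r_1\varepsilon_2]$, which contradicts the choice of $t$.

Hence there are bounded continuous functions $g_1,\dots,g_J$ and a $\delta>0$ such that every null law satisfies $\max_j|E_Qg_j-E_Pg_j|\ge\delta$. Reject when every sample mean of $g_j$ is within $\delta/2$ of $E_Pg_j$. By Hoeffding's inequality, the rejection probability tends to zero uniformly over the null and to one under $P$.

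Under $\nu$, the attainable design sensitivity is thus at most $1$ for $D_1$ and infinite for $D_2$. Since $\nu$ is collapsible, both versions of (c) fail. ∎

### A.4 Theorem 3.3 (Pooled and Marginal Models) and Example 3.1

*Part (i).* Let $\lambda$ be a law of $(W,r)$ with the correct $W$-marginal, $r$ bounded and positive, and $\mathbb E[r\mid W]=1$. Write $\xi_D(\lambda)$ for the largest bias among confounders with this law. It is nonnegative, because $r$ can be drawn from $W$ alone. A pooled bound is a supremum of such terms, so it suffices to compare the designs at each $\lambda$.

The couplings of $\mu$ and $\lambda$ with a common $W$ form a compact convex set, by Lemma A.1. Apply (M) to $\mathbb E[r\{\varepsilon-g(X)\}]$. The infimum over $g$ is $-\infty$ unless $\mathbb E[r\mid X]=1$, as multiples of $g=\mathbb E[r\mid X]-1$ show. When this equality holds, the value is $\mathbb E[r\varepsilon]$ for every $g$. Hence
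$$\xi_D(\lambda)=\inf_g\xi_{D^g}(\lambda).\tag{8}$$
This duality is akin to that of vector quantile regression (Carlier, Chernozhukov and Galichon, 2016).

If every $D_2^g$ is a garbling of $D_1$, then Theorem 3.1 and (8) give the ordering. Suppose some $D_2^g$ is not. Take $r_1$ from Lemma A.2 for the pair $(D_1,D_2^g)$, and let $\lambda=\mathcal L(W_1,r_1)$. A confounder for $D_2^g$ with law $\lambda$ has the profile of the coarsening $(W_1,r_1)$. By Lemma A.3 and (8),
$$\xi_{D_2}(\lambda)\le\xi_{D_2^g}(\lambda)<\mathbb E[r_1\varepsilon_1]\le\xi_{D_1}(\lambda).$$

*Part (ii).* A garbling remains a garbling when both residuals change sign. Necessity therefore follows from Theorem 3.1.

For sufficiency, let $F_x^{-1}$ be the quantile function of $\varepsilon_2$ given $X_2=x$. Put $G(u)=\mathbb EF_{X_2}^{-1}(u)$, and let $R$ be uniform. In each stratum, the worst confounder in the marginal model equals $\Lambda$ on the top fraction $1/(1+\Lambda)$ of outcomes and $\Lambda^{-1}$ elsewhere (Dorn and Guo, 2023). The bounds for $\varepsilon_2$ and $-\varepsilon_2$ are therefore
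$$(\Lambda-\Lambda^{-1})\,L_{G(R)}(u)\quad\text{at }u=\frac1{1+\Lambda}\text{ and }u=\frac{\Lambda}{1+\Lambda},$$
respectively. The bounds for $\pm\varepsilon_1$ are given by the same expression with $L_{\varepsilon_1}$.

The hypothesis and continuity give $L_{\varepsilon_1}\le L_{G(R)}$. By (S), we can couple $\varepsilon_1$ and $R$ so that $\mathbb E[G(R)\mid\varepsilon_1]=\varepsilon_1$. Take $X_1$, $X_2$ and $(\varepsilon_1,R)$ independent, and set $\varepsilon_2=F_{X_2}^{-1}(R)$. This is a garbling with $a=0$. ∎

*Example 3.1.* Fix a confounder for $D_1$. Let $r-1$ have mean $c$ where the outcome is $1$, and mean $-d$ where it is $-1$. The bias is $(c+d)/6$. The two cells with outcome zero each have mass $1/3$, and their means are $-c/2$ and $d/2$. We relabel units to obtain $D_2$ without changing the law of $r$.

- If $d\le c/2$, keep the strata. Assign outcome $-1$ to a random half of the first stratum's zero cell, and outcome zero to all of the second stratum. The bias is $c/4\ge(c+d)/6$.
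- The case $c\le d/2$ is symmetric.
- Otherwise $-c/2<d-c<d/2$. Draw mass $1/6$ from the two zero cells, in proportions that give mean $d-c$. Together with the two nonzero cells, it forms a stratum in which $r-1$ has mean zero. The remainder forms the other stratum, and the bias is unchanged.

Under $\operatorname{var}(r\mid X)\le1/4$, the Cauchy–Schwarz inequality bounds the bias by $\tfrac12\mathbb E\operatorname{sd}(\varepsilon\mid X)$. In both designs this is attained by $r=1+\varepsilon/\{2\operatorname{sd}(\varepsilon\mid X)\}$, which is positive. Here $r=1$ on the constant stratum. This gives the stated values. ∎

### A.5 Theorem 4.1 (When a Correct Outcome Model Is Safe)

Multiples of the standard deviation clearly satisfy the inequality. For the converse, note that $\rho$ is sublinear and is unchanged by adding constants. Also, $\rho(\mathbb E[Y\mid I])\le\rho(Y)$ for any variable $I$, since $r$ can be generated from $\mathbb E[Y\mid I]$ alone.

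Let $I$ take $k\ge3$ values with positive probabilities. Let $H$ be the space of mean-zero functions of $I$, with the $L^2$ inner product. Being finite and convex, $\rho$ is continuous on $H$.

Take $y,\phi\in H$ with $|\phi|\le1$, and let $X\in\{-1,1\}$ satisfy $\mathbb E[X\mid I]=\phi$. The two values of $X$ are equally likely, so $\mathbb E[y\mid X]=\langle y,\phi\rangle X$. Therefore
$$\rho(y)\ge\rho(y-\langle y,\phi\rangle X)\ge\rho(y-\langle y,\phi\rangle\phi).$$
Let $\phi$ be a small multiple of a unit vector and iterate. In the limit, we find that orthogonal projection onto any hyperplane of $H$ does not increase $\rho$.

Let $y,y'\in H$ have equal length and angle $\omega$. Within a plane containing both, $N$ successive projections take $y$ to $\cos^N(\omega/N)\,y'$. Letting $N\to\infty$ gives $\rho(y')\le\rho(y)$, and symmetry gives equality. Hence $\rho=c\cdot\operatorname{sd}$ on $H$. Any two finitely valued variables can be realized as functions of one such $I$, so $c$ is universal.

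If all $r$ are nonnegative, then $\rho(Y)\le\max Y-\mathbb EY$. For a Bernoulli$(p)$ outcome, this gives $c\sqrt{p(1-p)}\le1-p$. Letting $p\to1$ forces $c=0$. But a nondegenerate $r$ gives $\rho(\mathbf 1\{r>1\})>0$, a contradiction. ∎

### A.6 Theorem 4.2 (Minimax Trimming)

The standardized residual of design $h$ is $v\eta/\mathbb E[vs]$. Write $C(v)$ for the denominator in the theorem. The proof reduces the comparison to the $L^1$ and $L^\infty$ norms, in the manner of Calderón (1966).

**Lower bound.** Let $v'=h'\sigma$ be a competitor, and let $u\in(0,1]$. If $c\ge0$ is a $(1-u)$-quantile of $v'$, then $L_{v'}(u)=uc+\mathbb E(v'-c)_+$. Put $M_u=\max\{\|s\|_\infty,\mathbb Es/u\}$. Then
$$\mathbb E[v's]\le c\,\mathbb Es+\|s\|_\infty\,\mathbb E(v'-c)_+\le M_uL_{v'}(u).$$
Since $L_v(u)\le\min\{\mathbb Ev,u\|v\|_\infty\}$, we also have $M_uL_v(u)\le C(v)$. Thus
$$L_v(u)/C(v)\le L_{v'}(u)/\mathbb E[v's].$$
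By (S), we can couple $X$ with a copy $\tilde X$ so that
$$\mathbb E[v'(\tilde X)\mid X]/\mathbb E[v's]\ge v(X)/C(v).$$

Take a confounder $r$ with profile in $K$. We may assume that $\mathbb E[r\eta\mid X]\ge0$. Indeed, on strata where this fails, redrawing $r$ independently of $\eta$ preserves the profile and does not lower the bias.

Generate $(\eta,r)$ independently of $\tilde X$ given $X$. Then $(\tilde X,r)$ is a coarsening of $(X,r)$, and $\eta$ is independent of $\tilde X$. Consequently
$$\xi_{h'}(K)\ge\frac{\mathbb E[r\,v'(\tilde X)\eta]}{\mathbb E[v's]}\ge\frac{\mathbb E[r\,v(X)\eta]}{C(v)}.$$
Taking the supremum over $r$ gives $e(h)\ge\mathbb E[vs]/C(v)$.

**Upper bound.** Under the marginal model, $\xi_h=c_\Lambda\mathbb Ev/\mathbb E[vs]$, with $c_\Lambda>0$ independent of $h$. Competitors concentrated where $s$ is nearly maximal show that
$$e(h)\le\frac{\mathbb E[vs]}{\|s\|_\infty\mathbb Ev}.$$

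Next consider the pooled set $K_\delta$ defined by $|r-1|\le1/2$ and $\mathbb E|r-1|\le\delta$, where $\delta\le1/2$. Put
$$\Delta(\delta)=\frac1\delta\int_0^\delta\{F_\eta^{-1}(1-u)-F_\eta^{-1}(u)\}\,du>0.$$
The positive and negative parts of $r-1$ have equal means, at most $\delta/2$, and each is bounded by $1/2$. The competitor $v'=1$ therefore has
$$\xi_{h'}(K_\delta)\le\frac{\delta\,\Delta(\delta)}{2\,\mathbb Es}.$$

Fix $0<b<\|v\|_\infty$, and let $\pi>0$ be the probability of $\{v>b\}$. On this set, put $r-1=\pm1/2$ on the upper and lower $\delta/\pi$ tails of $\eta$, breaking ties at random. Put $r=1$ elsewhere. For $\delta\le\pi/2$ this confounder belongs to $K_\delta$, so
$$\xi_h(K_\delta)\ge\frac{b\,\delta\,\Delta(\delta/\pi)}{2\,\mathbb E[vs]}.$$

All moments of $\eta$ are finite, so $\Delta(\delta)=O(\delta^{-\zeta})$ for every $\zeta>0$. It follows that $\liminf_{\delta\to0}\Delta(\delta)/\Delta(\delta/\pi)\le1$. This is trivial if $\pi=1$. If it failed for $\pi<1$, then $\Delta(\pi^k\delta_0)$ would grow geometrically in $k$, contradicting the moment bound. Letting $b\uparrow\|v\|_\infty$ now gives
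$$e(h)\le\frac{\mathbb E[vs]}{\|v\|_\infty\mathbb Es}.$$

**Optimization.** Scale $v$ so that $C(v)=\mathbb Es$. Then $0\le v\le1$ and $\mathbb Ev\le\mathbb Es/\|s\|_\infty$. By the Neyman–Pearson lemma, $v=\mathbf 1_A$ maximizes $\mathbb E[vs]$ under these constraints. It also has $C(v)=\mathbb Es$, and its efficiency is $\mathbb E[s\mathbf 1_A]/\mathbb Es=\mathbb E[s\mid A]/\|s\|_\infty$. ∎

### A.7 Corollary 4.1 (Quantile Versus Mean)

The $p$-quantile of $Y-m(X)$ among the treated is $q$. Under any confounder, the counterfactual distribution function is continuous and strictly increasing. The quantile effect is therefore positive exactly when the ATT for $\mathbf 1\{Y-m(X)>q\}$ is positive. Taking $t=1$, the two standardized residuals are
$$\varepsilon_1=\frac{\mathbf 1\{\eta>q\}-\{1-F(q)\}}{F(q)-p},\qquad\varepsilon_2=\frac{\eta}{\tau}.$$

The function $L_{\varepsilon_1}$ is linear on each side of $u=1-F(q)$, and $L_{\varepsilon_2}$ is concave. Both vanish at $0$ and $1$. Condition (3) states that $L_{\varepsilon_1}\le L_{\varepsilon_2}$ at this $u$, and so implies the inequality everywhere. By (S), with independent covariates, the mean design is a garbling of the quantile design. Theorem 3.1 gives dominance.

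Conversely, suppose (3) fails. Let $r=(1-p)/\{1-F(q)\}$ on $\{\eta>q\}$, and $r=p/F(q)$ elsewhere. Then $\mathbb E[r\varepsilon_1]=1$. Among confounders with this law, $\mathbb E[r\varepsilon_2]$ is largest when $r$ increases with $\eta$. Its value is then
$$\frac{F(q)-p}{F(q)\{1-F(q)\}}\cdot\frac{\mathbb E[\eta\mathbf 1\{\eta>q\}]}{\tau}<1.$$
Consider the pooled model that allows only trivial profiles for $\Gamma<1$ and adds this law for $\Gamma\ge1$. It gives design sensitivity $1$ to the quantile effect and $\infty$ to the ATT. ∎
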